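# An exact-density approach to simultaneous uncertainty estimation in LASSO for random measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rotationally invariant measurement matrices, Takahashi and Kabashima used the replica method to construct a de-biased LASSO estimator together with a standard error. The rigorous results available for this construction are asymptotic. They describe the histogram of the errors, or finitely many coordinates of an exchangeable signal. We prove that all $N$ standardized errors can be coupled with independent standard normal variables so that the largest discrepancy is $O(\log N/\sqrt N)$. The signal is deterministic and need not be sparse, the spectrum of the matrix need not converge, and no ridge term is added. Three consequences follow. Confidence intervals for all coordinates hold simultaneously, with coverage error $O((\log N)^{3/2}/\sqrt N)$. Each $p$-value has vanishing relative error down to levels $\exp(-o(N^{1/3}))$. After widening by a factor $1+o(1)$, the simultaneous intervals remain valid for any data-dependent regularization strength in a fixed range.

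## 1 Introduction

A high-dimensional regression is often run to find out which of many parameters matter. The analyst looks at the largest estimates, applies a multiple-testing correction, and usually tunes the estimator on the same data. An error estimate is useful for this purpose only if it is accurate for all parameters at once and far into the tails.

Consider the measurements
$$
y=Ax_0+\xi,\qquad A\in\mathbb R^{M\times N},\qquad \xi\sim\mathcal N(0,\sigma^2I_M), \tag{1}
$$
and the LASSO estimator [2]
$$
\hat x(\lambda)=\arg\min_x\Big\{\tfrac12\|y-Ax\|^2+\lambda\|x\|_1\Big\}. \tag{2}
$$
Takahashi and Kabashima [1] studied the case in which $A$ is rotationally invariant and both $M$ and the number of non-zero parameters are proportional to $N$. They added a spectrum-dependent multiple of $A^\top(y-A\hat x)$ to $\hat x$. Their replica analysis predicts that each entry of the result is normal, is centered at the true parameter, and has a variance that can be computed from the data.

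This prediction and its existing proofs leave two questions open. The first concerns extreme coordinates: a limit law for the histogram of the errors does not control the largest error, or a $p$-value of size $1/N$. The second concerns tuning: it is proposed in [1] to choose $\lambda$ by minimizing the width of the intervals, and the effect of such a choice on simultaneous coverage is unknown.

We answer both questions with one finite-size theorem. Its proof starts from the exact joint density of the local fields. We show that each field is nearly Gaussian even after conditioning on all the others.

Section 2 specifies the model and reviews earlier work. Section 3 states and proves the theorem, with two calculations deferred to the appendices. Section 4 derives the statistical consequences, and section 5 is a summary.

## 2 Problem Setting

### 2.1 Model specification

We take $A=U\Sigma F$, where $U$ is orthogonal, $\Sigma$ is rectangular diagonal, and $F$ is Haar distributed on $O(N)$ and independent of $\xi$. The matrices $U,\Sigma$ and the signal $x_0$ are deterministic. If they are random and independent of $(F,\xi)$, one conditions on them.

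Let $s_1\ge\dots\ge s_N\ge0$ be the eigenvalues of $J=A^\top A$. Write $\langle f\rangle=N^{-1}\sum_af_a$ and $\gamma=M/N$. Our only further assumption is that, for some constant $K$,
$$
s_1\le K,\qquad \langle s\rangle\ge K^{-1},\qquad \gamma\le K,\qquad \|x_0\|_1\le KN,\qquad \lambda,\sigma\in[K^{-1},K]. \tag{3}
$$
This covers the row-orthogonal and geometric ensembles of [1], and the i.i.d. Gaussian ensemble outside an event of exponentially small probability.

The row space of $A$ is distributed as that of a Gaussian matrix of the same rank. The general-position criterion of [13] therefore shows that, almost surely, (2) has a unique solution for all $y$ and all $\lambda>0$.

Throughout, $c$ and $C$ are positive constants that depend only on $K$, and so do the constants implicit in $O(\cdot)$ and $\asymp$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

### 2.2 De-biasing and simultaneous uncertainty estimation in LASSO

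For $\omega>0$, define
$$
\ell_a=\frac{s_a}{\omega+s_a},\qquad \rho=\langle\ell\rangle,\qquad Q=\frac{\rho\,\omega}{1-\rho}. \tag{4}
$$
Let $\hat\rho$ be the fraction of non-zero, or *active*, entries of $\hat x$. Let $\hat\omega$ be the value of $\omega$ for which $\rho=\hat\rho$, and let $\hat\ell$ and $\hat Q$ be the corresponding values in (4). Put
$$
\hat g=A^\top(y-A\hat x),\qquad \hat x^{\rm d}=\hat x+\hat g/\hat Q, \tag{5}
$$
$$
\hat v=\frac{N^{-1}\|y-A\hat x\|^2-\sigma^2\big(\langle(1-\hat\ell)^2\rangle+\gamma-1\big)}{\langle s(1-\hat\ell)^2\rangle},\qquad
\hat\tau^2=\frac{\langle(\hat\ell-\hat\rho)^2\rangle\,\hat v+\sigma^2\langle s(\hat\omega+s)^{-2}\rangle}{\hat\rho^2}. \tag{6}
$$

This is the procedure of [1, section 3.2.2], evaluated at the empirical spectrum. In the notation used there, $\hat\omega=-z(-\chi)$ and $\hat\tau^2=\widehat\chi/\widehat Q^2$. To check this, substitute $\chi=\langle(\hat\omega+s)^{-1}\rangle$, $2G'=\hat Q$ and $2G''=\chi^{-2}-\langle(\hat\omega+s)^{-2}\rangle^{-1}$.

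We study the joint law of the standardized errors
$$
T_i(\lambda)=\frac{\hat x^{\rm d}_i-x_{0,i}}{\hat\tau},\qquad i=1,\dots,N.
$$
If $\hat\omega$ does not exist or $\hat\tau^2\le0$, we set $T_i=\infty$.

Earlier results fall into three groups. When the fraction of non-zero parameters tends to zero fast enough, de-biasing was developed in [3, 4] and simultaneous inference in [5]. Those arguments discard a remainder that is of order one in our regime.

For Gaussian matrices in the proportional regime, the empirical distribution of the LASSO was found in [6]. It was controlled uniformly in $\lambda$ in [7]. Intervals for a single coordinate were obtained in [8, 9].

For rotationally invariant matrices, the risk was studied in [10], and its universality under strong convexity in [12]. The closest work is that of Li and Sur [11]. They give a data-driven de-biasing scheme for a class of convex penalties and prove that the empirical distribution of its errors converges to a normal law. Under exchangeability of the signal, they also obtain the limit of a fixed number of coordinates.

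We control every coordinate of a deterministic signal at once, with a rate. Bounds on the empirical distribution cannot give this, and neither can a Euclidean error bound of order one. Both allow a single entry to move by a constant, whereas $\max_i|T_i|$ fluctuates on the scale $(\log N)^{-1/2}$. We know of no published result giving the law of this maximum in the proportional regime, even for i.i.d. Gaussian matrices.

## 3 An Exact-Density Approach

### 3.1 Main result and reduction to an invertible matrix

**Theorem.** *Assume (3), and let $N\ge2$ and $\log N\le L\le cN^{1/3}$. On an extension of the probability space there is a vector $Z\sim\mathcal N(0,I_N)$ such that, with probability at least $1-e^{-L}$,*
$$
|T_i(\lambda')-Z_i|\le C\,(1+|Z_i|)\,\sqrt L\,\Big(\frac1{\sqrt N}+|\lambda'-\lambda|\Big) \tag{7}
$$
*for all $i\le N$ and all $\lambda'$ with $|\lambda'-\lambda|\le c/\sqrt L$.*

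In particular, $\|T(\lambda)-Z\|_\infty\le C\log N/\sqrt N$ with probability $1-O(1/N)$.

The rest of this section proves the theorem. Put $\delta=\sqrt{L/N}$. By decreasing $c$ we may assume that $N$ is large. "With high probability" means with probability at least $1-Ce^{-L}$. Since $L$ may be replaced by a constant multiple of itself, the prefactor $C$ and union bounds over polynomially many events are harmless. After rescaling $x_0,\xi,\lambda$ and changing $K$, we take $\sigma=1$.

We make two reductions. First, replace $A$ by the square matrix $DF$, where $D=\operatorname{diag}(d_a)$ and $d_a=\sqrt{s_a}$. Rotate the noise by $U^\top$, and bring it to length $N$ by truncating it or padding it with independent normal entries. This leaves $\hat x$ and $\hat g$ unchanged. By concentration of a $\chi^2$ variable, with high probability the original residual sum of squares equals the new one plus
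$$
M-N+O(\delta N). \tag{8}
$$

Second, replace every zero $d_a$ by $\varepsilon>0$. The problem with $\varepsilon=0$ has a unique solution, so $\hat x$ and $\hat g$ converge almost surely as $\varepsilon\to0$, uniformly on compact sets of positive $\lambda'$. Fix $\varepsilon\le1/N$ so small that, with high probability, both vectors change by at most $1/N$ in norm for all $\lambda'\in[\lambda/2,2\lambda]$.

Until section 3.6, therefore, **$A=DF$ is invertible**. No constant below depends on $\min_ad_a$.

### 3.2 Joint density of the local fields

We first fix deterministic values of the macroscopic parameters. Let $X$ be a uniformly chosen entry of $x_0$, and let $G$ be an independent standard normal variable. Given $\omega,\tau>0$, use (4) and set
$$
\theta=\frac\lambda Q,\qquad \operatorname{clip}(x)=\max\{-\theta,\min\{x,\theta\}\},\qquad
v=\mathbb E\Big(\tau G-\frac{\operatorname{clip}(X+\tau G)}{1-\rho}\Big)^2 .
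$$

**Lemma 1.** *The equations*
$$
\mathbb P(|X+\tau G|>\theta)=\rho,\qquad
\rho^2\tau^2=\langle(\ell-\rho)^2\rangle v+\langle s(\omega+s)^{-2}\rangle \tag{9}
$$
*have a solution for which $\omega,\tau,Q,\theta,v,\rho$ and $1-\rho$ all lie in $[c,C]$.*

These are the saddle-point equations of [1] at finite $N$. The lemma is proved in Appendix A. We fix such a solution.

For $z\in\mathbb R^N$, define
$$
g(z)=Q\operatorname{clip}(x_0+z),\qquad u(z)=z-\operatorname{clip}(x_0+z),\qquad S(z)=\{i:|x_{0,i}+z_i|>\theta\},
$$
and let $k=|S|$. The map $z\mapsto(x_0+u,g)$ is a bijection onto the graph of the subdifferential $\lambda\partial\|\cdot\|_1$, with inverse $z=u+g/Q$. The LASSO solution corresponds to the unique $z$ with $g=A^\top(\xi-Au)$, that is,
$$
\xi=D^{-1}Fg(z)+DFu(z). \tag{10}
$$
For this $z$, the vector $Q(x_0+z)$ is the local field of [1], with a deterministic Onsager coefficient.

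Use Gram–Schmidt to write
$$
g=m_1E_1,\qquad u=m_2E_1+m_3E_2,
$$
with $E_1,E_2$ orthonormal and $m_1,m_3\ge0$. In degenerate cases, complete the frame by any measurable rule. Put $m=(m_1,m_2,m_3)$ and $Y=(FE_1,FE_2)$. Let $\Gamma$ be the $2\times2$ matrix with entries $E_j^\top P_SE_l$, where $P_S$ is the projection onto the coordinates in $S$.

The entries of $m$ form the Cholesky factor $R$ of $\operatorname{Gram}(g,u)$, and $\Gamma=R^{-\top}\operatorname{Gram}(g_S,u_S)R^{-1}$. Suppose that $\operatorname{Gram}(g,u)$ has eigenvalues $\asymp N$ and that both Gram matrices change by at most $b\le cN$. Then the new values $m',\Gamma'$ satisfy
$$
\|m'-m\|\le Cb/\sqrt N,\qquad \|\Gamma'-\Gamma\|\le Cb/N. \tag{11}
$$
The first bound uses only $\operatorname{Gram}(g,u)$.

#### 3.2.1 Two Gaussian reference laws

Identify $(m,Y)$ with the pair $\tilde g=m_1Y_1$, $\tilde u=m_2Y_1+m_3Y_2$. For any such pair, define
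$$
\xi=D^{-1}\tilde g+D\tilde u,\qquad q=\tilde u+\tilde g/Q,\qquad p=\tilde u-\tilde g/\omega .
$$
For the LASSO solution the pair is $(Fg,Fu)$, and $\xi$ is the noise by (10). The vectors $q$ and $p$ are the two error variables of vector approximate message passing [15], although we run no iteration. Solving these linear relations gives
$$
\tilde u=\rho q+(1-\rho)p,\qquad \tilde g=\rho\omega(q-p), \tag{12}
$$
$$
q_a=\Big(1-\frac{\ell_a}\rho\Big)p_a+\frac{d_a\xi_a}{\rho(\omega+s_a)},\qquad
\xi_a-d_a\tilde u_a=\frac{\tilde g_a}{d_a}=(1-\ell_a)(\xi_a-d_ap_a). \tag{13}
$$

We introduce two laws for the pair. Under both, $p\sim\mathcal N(0,vI)$.

- Under $\mathbb P_0$, the vector $q\sim\mathcal N(0,\tau^2I)$ is independent of $p$. By rotational invariance, $Y$ is then uniform and independent of $m$.
- Under $\mathbb P_1$, the vector $\xi\sim\mathcal N(0,I)$ is independent of $p$.

By (13), their density ratio is
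$$
\Lambda(m,Y)=\frac{d\mathbb P_1}{d\mathbb P_0}=\frac{(\rho\tau)^N\prod_a(\omega+s_a)}{\det D}\,e^{-\Psi_Y(m)},\qquad
\Psi_Y(m)=\frac{\|\xi\|^2}2-\frac{\|q\|^2}{2\tau^2}. \tag{14}
$$
Equations (9), (12) and (13) give
$$
\mathbb E_1\|q\|^2=N\tau^2,\qquad \mathbb E_1\,q^\top p=0,\qquad \mathbb E_1\|p\|^2=Nv, \tag{15}
$$
$$
\mathbb E_1\,\xi^\top D\tilde u=\tau^{-2}\,\mathbb E_1\,q^\top\tilde u=N\rho,\qquad
\mathbb E_1\,\xi^\top D\tilde g=\tau^{-2}\,\mathbb E_1\,q^\top\tilde g=N\rho\omega. \tag{16}
$$

Call $(m,Y)$ **$t$-typical** if every entry of the Gram matrix of the five vectors $\xi,\tilde g,\tilde u,D\tilde g,D\tilde u$ is within $t\sqrt N$ of its mean under $\mathbb P_1$.

**Lemma 2.** *Let $(m,Y)$ be $t$-typical, where $1\le t\le c\sqrt N$.*

*(i) The matrix $\operatorname{Gram}(\tilde g,\tilde u)$ has eigenvalues $\asymp N$. The compression of $D^2$ to $\operatorname{span}Y$ has eigenvalues $\asymp1$.*

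*(ii) If $\|m'-m\|\le t$, then $(m',Y)$ is $Ct$-typical and $\|\nabla\Psi_Y(m')\|\le Ct$.*

*Proof.* All five vectors have norm $O(\sqrt N)$. By (3), at least $cN$ indices satisfy $s_a\ge c$. For these indices the linear map $(\xi_a,p_a)\mapsto(d_a\tilde g_a,d_a\tilde u_a)$ has a bounded inverse. Hence $\operatorname{Gram}(D\tilde g,D\tilde u)\succeq cNI$ holds for the mean under $\mathbb P_1$, and therefore for a typical pair. Since $\|D\|\le C$, (i) follows.

Next, $\|D^{-1}Y_1\|=\|\xi-D\tilde u\|/m_1\le C$. For fixed $Y$, each of the five vectors is thus a linear function of $m$ with operator norm at most $C$. This proves the first claim of (ii). It also shows that the quadratic form $\Psi_Y$ has a bounded Hessian.

The derivatives of $\Psi_Y$ at $m$ in the directions $(m_1,m_2,m_3)$, $(0,m_2,m_3)$ and $(0,m_1,0)$ are
$$
\|\xi\|^2-\frac{\|q\|^2}{\tau^2},\qquad \xi^\top D\tilde u-\frac{q^\top\tilde u}{\tau^2},\qquad \xi^\top D\tilde g-\frac{q^\top\tilde g}{\tau^2}.
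$$
Each is $O(t\sqrt N)$ by (15) and (16). By (i), the three directions divided by $\sqrt N$ form a matrix with a bounded inverse. Hence $\|\nabla\Psi_Y(m)\|\le Ct$, and the Hessian bound extends this to $m'$. ∎

#### 3.2.2 Factorization of the density

For fixed $F$, equation (10) defines a piecewise affine bijection $z\mapsto\xi$. Its Jacobian matrix is $D^{-1}F(QP_{S^c}+JP_S)$. The conditional density of $z$ given $F$ is therefore
$$
(2\pi)^{-N/2}\exp\Big(-\tfrac12\|D^{-1}Fg+DFu\|^2\Big)\,\frac{Q^{N-k}\det J_{SS}}{\det D}. \tag{17}
$$
This change of variables is Zhou's estimator augmentation [14].

Now hold $z$ fixed and average (17) over Haar measure conditionally on $Y$. Let $n_\tau$ be the density of $\mathcal N(0,\tau^2I_N)$, and let $dY$ be the uniform probability measure on orthonormal pairs. Since $\|z\|=\|q\|$, the law of $(z,Y)$ is exactly
$$
n_\tau(z)\,\Lambda(m(z),Y)\,\Delta\;dz\,dY,\qquad
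\Delta=\frac{Q^{N-k}\,\mathbb E_{\rm Haar}[\det J_{SS}\mid Y]}{\rho^N\prod_a(\omega+s_a)}. \tag{18}
$$
The last factor is evaluated in Appendix B, with the following outcome.

**Lemma 3.** *For $|k-\rho N|\le cN$, the factor $\Delta$ is a function $\Delta_k(\Gamma,Y)$. Suppose that the compression of $D^2$ to $\operatorname{span}Y$ has eigenvalues $\asymp1$. Then, for $|k'-k|\le1$ and $0\preceq\Gamma,\Gamma'\preceq I$,*
$$
\Big|\log\frac{\Delta_{k'}(\Gamma',Y)}{\Delta_k(\Gamma,Y)}\Big|\le C\|\Gamma'-\Gamma\|+C\,\frac{|k-\rho N|+1}N .
$$
*Moreover, $\Delta_k(\Gamma,Y)\ge c/\sqrt N$ when $k=\rho N+O(\sqrt N)$.*

### 3.3 Concentration of the macroscopic variables

**Proposition 4.** *With high probability, the LASSO solution has the following properties.*

*(i) The pair $(m(z),Y)$ is $C\sqrt L$-typical, and $\|z\|_\infty\le C\sqrt L$.*

*(ii) $|k-\rho N|\le C\delta N$.*

*(iii) For all $\lambda'$ with $|\lambda'-\lambda|\le c$, the active set $S'$ at $\lambda'$ satisfies $J_{S'S'}\succeq cI$.*

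We first show that typical behavior has at least polynomially small probability, and then amplify this by concentration of measure. This device is familiar from random graph theory [19]. The stability estimate in Step 3 follows the ideas of [6, 7].

*Proof.* **Step 1: sparse singular values.** For $s_*>0$, let $n=\#\{a:s_a\ge s_*\}$. Then
$$
\rho\le\frac nN\,\frac K{\omega+K}+\frac{s_*}\omega .
$$
We can therefore choose constants $s_*,\eta>0$ such that $n\ge(\rho+3\eta)N$.

The first $n$ rows of $F$ are distributed as $(HH^\top)^{-1/2}H$, where $H$ is an $n\times N$ standard Gaussian matrix. In this representation $\|Ax\|\ge\sqrt{s_*}\,\|Hx\|/\|H\|$.

For $2\le j\le n$, the least singular value of an $n\times j$ standard Gaussian matrix is at most $b$ with probability at most $\big(eb\sqrt n/(n-j+1)\big)^{n-j+1}$ [16, Proposition A.3]. Take $j=\lfloor(\rho+2\eta)N\rfloor$ and $b=c\sqrt N$ with $c$ small, and sum over the at most $2^N$ sets of columns. Also, $\|H\|\le3\sqrt N$ outside an event of probability $e^{-N/2}$. With high probability, therefore,
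$$
\|Ax\|\ge c\|x\|\quad\text{whenever $x$ has at most $(\rho+2\eta)N$ non-zero entries.} \tag{19}
$$

**Step 2: a lower bound on the probability of typical behavior.** Under $n_\tau$, consider
$$
w=u-g/\omega=z-\frac{\operatorname{clip}(x_0+z)}{1-\rho}.
$$
We have $\mathbb E\|w\|^2=Nv$. Gaussian integration by parts and (9) give $\mathbb E\,z^\top w=0$. Comparison with (15) shows that the mean of $\operatorname{Gram}(g,u)$ under $n_\tau$ equals the mean of $\operatorname{Gram}(\tilde g,\tilde u)$ under $\mathbb P_1$.

Let $\mathcal Z$ be the set of $z$ for which $\operatorname{Gram}(g,u)$ is within $C\sqrt N$ of this mean and
$$
|k-\rho N|\le C\sqrt N,\qquad \|z\|_\infty\le C\sqrt{\log N},\qquad \#\{i:|g_i|>\lambda-\kappa\}\le(\rho+\eta)N .
$$
We have $|u_i|\le|z_i|+\theta$ and $|g_i|\le\lambda$. The mean of the last count is at most $(\rho+C\kappa)N$. For a small constant $\kappa>0$, Chebyshev's inequality and a Gaussian tail bound thus give $\int_{\mathcal Z}n_\tau\ge1/2$.

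Chebyshev's inequality also shows that $(m,Y)$ is $C$-typical with $\mathbb P_1$-probability at least $3/4$. Under $\mathbb P_0$, the variables $m$ and $Y$ are independent. Hence there is an $m^*$ such that
$$
\int_{\mathcal Y}\Lambda(m^*,Y)\,dY\ge\tfrac12,\qquad \mathcal Y=\{Y:(m^*,Y)\text{ is $C$-typical}\}.
$$

For $z\in\mathcal Z$, (11) gives $\|m(z)-m^*\|\le C$. If also $Y\in\mathcal Y$, Lemma 2 shows that $(m(z),Y)$ is $C$-typical, with a larger $C$, and that $\Lambda(m(z),Y)\ge c\Lambda(m^*,Y)$. Integrating (18) over $\mathcal Z\times\mathcal Y$ and using Lemma 3, we obtain
$$
\mathbb P(\mathcal E)\ge c/\sqrt N,\qquad \mathcal E=\{(F,\xi):z\in\mathcal Z\text{ and }(m(z),Y)\text{ is $C$-typical}\}. \tag{20}
$$

**Step 3: amplification.** Changing the signs of the first row of $F$ and of $\xi_1$ preserves $\mathcal E$. Hence (20) holds conditionally on either component of $O(N)$.

Haar measure on each component satisfies a logarithmic Sobolev inequality with constant $O(1/N)$ in the Hilbert–Schmidt metric [17, Theorem 5.16]. Tensorize with the Gaussian measure, and apply the resulting concentration inequality to the distance from $\mathcal E$. Since $L\ge\log N$, with high probability there is $(F^\circ,\xi^\circ)\in\mathcal E$ such that
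$$
\sqrt N\,\|F-F^\circ\|_{\rm HS}+\|\xi-\xi^\circ\|\le C\sqrt L. \tag{21}
$$

Let $x^\circ,g^\circ,z^\circ$ describe the solution for $(F^\circ,\xi^\circ)$ at $\lambda$. For $|\lambda'-\lambda|\le c$, put
$$
g'=(\lambda'/\lambda)g^\circ,\qquad r=A^\top(y-Ax^\circ)-g',\qquad h=\hat x(\lambda')-x^\circ .
$$
By (21) and the optimality equation for $x^\circ$,
$$
\|r\|\le C\big(\sqrt L+\sqrt N|\lambda'-\lambda|\big).
$$

Let $B=\{i:|g^\circ_i|>\lambda-\kappa\}$. The vectors $\hat g(\lambda')$ and $g'$ are subgradients of $\lambda'\|\cdot\|_1$ at $\hat x(\lambda')$ and $x^\circ$. Hence $(\hat g_i(\lambda')-g'_i)h_i$ is non-negative for every $i$, and is at least $\kappa|h_i|/2$ for $i\notin B$. Since $\hat g(\lambda')-g'=r-Jh$,
$$
\|Ah\|^2+\tfrac\kappa2\|h_{B^c}\|_1\le\|r\|\,\|h\|. \tag{22}
$$

Remove the $\lfloor\eta N\rfloor$ largest entries from $h_{B^c}$. What remains has norm at most
$$
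\|h_{B^c}\|_1/\sqrt{\eta N}\le C\|r\|\,\|h\|/\sqrt N,
$$
which is a small multiple of $\|h\|$. Applying (19) to the other part of $h$ gives $\|Ah\|\ge c\|h\|$. Now (22) yields
$$
\|h\|+\|\hat g(\lambda')-g'\|\le C\|r\|. \tag{23}
$$

At $\lambda'=\lambda$, (21) and (23) show that $z$ and the five vectors in the definition of typicality differ from their values at $(F^\circ,\xi^\circ)$ by $O(\sqrt L)$ in norm. This proves (i).

Each $i\in S'\setminus B$ satisfies $|\hat g_i(\lambda')-g'_i|\ge\kappa/2$. By (23), there are at most $\eta N$ such indices when $c$ is small. Thus (iii) follows from (19).

**Step 4: the number of active entries.** We use an exponential counterpart of the second-order Stein formula [18]. For fixed $F$, the map $f(\xi)=Au$ is 1-Lipschitz and piecewise affine. Almost everywhere, its Jacobian is the orthogonal projection onto the span of the $k$ active columns.

For $|t|\le1/2$, the map $\xi\mapsto\xi+tf(\xi)$ is therefore a bi-Lipschitz bijection with Jacobian determinant $(1+t)^k$. Changing variables in the Gaussian integral gives
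$$
\mathbb E\Big[(1+t)^k\exp\big(-t\,\xi^\top f-\tfrac12t^2\|f\|^2\big)\Big]=1 .
$$
Apply Markov's inequality with $t=\pm\delta$, and use $\log(1+t)\ge t-t^2$. With high probability,
$$
\delta\,|k-\xi^\top f|\le L+\delta^2\big(N+\tfrac12\|f\|^2\big).
$$
By (i) and (16), $\|f\|^2\le CN$ and $\xi^\top f=\rho N+O(\delta N)$. This proves (ii). ∎

### 3.4 Decoupling of all the local fields

**Proposition 5.** *There is a vector $Z\sim\mathcal N(0,I_N)$, which is a function of $z$, such that with high probability*
$$
|z_i/\tau-Z_i|\le C\delta\,(1+|Z_i|)\qquad\text{for all }i. \tag{24}
$$

*Proof.* Let $\mathcal G$ be the set of $(z,Y)$ satisfying parts (i) and (ii) of Proposition 4. Choose $b=C\sqrt L$ such that $\|z/\tau\|_\infty\le b$ on $\mathcal G$ and $2\bar\Phi(b)\le e^{-L}$. The restriction $L\le cN^{1/3}$ makes $\delta b^2$ small.

**The law of one field given the others.** Fix $(z,Y)\in\mathcal G$ and an index $i$. For $|x|\le b$, let $z^x$ be $z$ with its $i$th entry replaced by $\tau x$. Between $z^0$ and $z^x$, the count $k$ changes by at most one, and both Gram matrices in (11) change by $O(1+x^2)$. Hence
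$$
\|m(z^x)-m(z^0)\|\le\frac{C(1+x^2)}{\sqrt N},\qquad \|\Gamma(z^x)-\Gamma(z^0)\|\le\frac{C(1+x^2)}N .
$$
All the points $m(z^x)$ lie within distance one of $m(z)$. On that ball, $\|\nabla\Psi_Y\|\le C\sqrt L$ by Lemma 2. Together with Lemma 3, this gives
$$
\log\frac{(\Lambda\Delta)(z^x,Y)}{(\Lambda\Delta)(z^0,Y)}=O\big(\delta(1+x^2)\big). \tag{25}
$$

Let $\mu_i$ be the conditional law of $z_i/\tau$ given $(z_{-i},Y)$, and put
$$
\zeta_i=\mathbb P(\mathcal G^c\mid z_{-i},Y)+e^{-L}.
$$
We claim that, for every Borel set $I$,
$$
\Big|\mu_i(I)-\int_Id\Phi\Big|\le C\delta\int_I(1+x^2)\,d\Phi(x)+C\zeta_i. \tag{26}
$$
This is trivial if $\zeta_i\ge1/2$. Otherwise, the line on which only $z_i$ varies meets $\mathcal G$. By (18) and (25), the density of $\mu_i$ on $[-b,b]$ is then
$$
a_i\,\Phi'(x)\big(1+O(\delta(1+x^2))\big),
$$
where $a_i$ does not depend on $x$. Both $\mu_i$ and the standard normal law put mass at most $\zeta_i$ outside $[-b,b]$. Hence $a_i=1+O(\delta+\zeta_i)$, and (26) follows.

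**The coupling.** By averaging, (26) also holds for the conditional law $\bar\mu_i$ of $z_i/\tau$ given $z_1,\dots,z_{i-1}$, with $\bar\zeta_i=\mathbb E[\zeta_i\mid z_1,\dots,z_{i-1}]$ in place of $\zeta_i$. Define
$$
Z_i=\Phi^{-1}\Big(\bar\mu_i\big((-\infty,z_i/\tau]\big)\Big).
$$
Since $z$ has a density, these variables are independent and standard normal. This is Rosenblatt's transformation [20].

We have $\mathbb E\bar\zeta_i\le Ce^{-L}$. Outside an event of probability $CNe^{-L/4}$, therefore, every $i$ satisfies
$$
|z_i/\tau|\le b,\qquad \bar\zeta_i\le e^{-L/2},\qquad \min\{\Phi(Z_i),\bar\Phi(Z_i)\}\ge e^{-L/4}.
$$
We run the argument with $8L$ in place of $L$. The exceptional probability is then at most $Ce^{-L}$, and on its complement $\bar\zeta_i\le\delta\min\{\Phi(Z_i),\bar\Phi(Z_i)\}$.

Put $x=z_i/\tau$, and apply (26) to the two half-lines with endpoint $x$. The bound $\int_x^\infty(1+t^2)\,d\Phi(t)\le C(1+x^2)\bar\Phi(x)$ and its mirror image show that
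$$
\frac{\Phi(Z_i)}{\Phi(x)}=1+O\big(\delta(1+x^2)\big),\qquad
\frac{\bar\Phi(Z_i)}{\bar\Phi(x)}=1+O\big(\delta(1+x^2)\big).
$$
The derivative of $\log(\Phi/\bar\Phi)$ at $t$ is at least $c(1+|t|)$. Integrating it between $x$ and $Z_i$ gives $(1+|x|)\,|Z_i-x|\le C\delta(1+x^2)$. Since $\delta$ is small, (24) follows. ∎

We will use two consequences of (24). Both hold with high probability, by Hoeffding's inequality for the independent variables $Z_i$.

First, few fields are close to the threshold:
$$
\#\big\{i:\big||x_{0,i}+z_i|-\theta\big|\le h\big\}\le ChN\qquad\text{for all }h\ge\delta. \tag{27}
$$
Indeed, each such $i$ satisfies $\big||x_{0,i}+\tau Z_i|-\theta\big|\le Ch(1+|Z_i|)$, an event of probability $O(h)$. A union bound over dyadic $h\in[\delta,1]$ gives (27).

Second, at least half of the indices satisfy $|x_{0,j}|\le2K$. For any deterministic intervals $I_j\subset[-C,C]$ of length at least $c$ assigned to these indices,
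$$
\#\{j:|x_{0,j}|\le2K,\ z_j\in I_j\}\ge c'N, \tag{28}
$$
where $c'>0$ is a constant.

### 3.5 Motion of the local fields along the regularization path

**Proposition 6.** *With high probability, for all $\lambda'$ with $|\lambda'-\lambda|\le c$,*
$$
\|\hat x(\lambda')-\hat x(\lambda)\|_\infty+\|\hat g(\lambda')-\hat g(\lambda)\|_\infty\le C\sqrt L\,|\lambda'-\lambda|+C/\sqrt N .
$$

*Proof.* The path is continuous and piecewise linear. Away from its knots, its derivatives with respect to the regularization strength are
$$
\dot x_S=-J_{SS}^{-1}\operatorname{sgn}(\hat x_S),\qquad \dot x_{S^c}=0,\qquad \dot g=-J\dot x .
$$
By Proposition 4(iii), with high probability
$$
\|\dot x\|+\|\dot g\|\le C\sqrt N\qquad\text{throughout }|\lambda'-\lambda|\le c. \tag{29}
$$

A fixed $\lambda$ is almost surely not a knot, because $z$ has a density. We claim that, for fixed $\lambda$ and $i$, with high probability
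$$
|\dot x_i|+|\dot g_i|\le C\sqrt L. \tag{30}
$$

Condition on $z$. By (17), the law of $F$ is invariant under $F\mapsto FO$ for every orthogonal $O$ that preserves $\mathbb R^S$ and fixes $u$ and $g$. This substitution sends $(\dot x,\dot g)$ to $(O^\top\dot x,O^\top\dot g)$. Put
$$
W_1=\operatorname{span}(u_S,g_S),\qquad W_2=\operatorname{span}(u_{S^c},g_{S^c}).
$$
The components of $\dot x$ and $\dot g$ in $\mathbb R^S\ominus W_1$ and in $\mathbb R^{S^c}\ominus W_2$ are thus spherically symmetric. Both spaces have dimension at least $cN$ by Proposition 4(ii). By (29) and concentration on the sphere, the $i$th entries of these components are $O(\sqrt L)$ with high probability.

For the remaining components, it suffices by (29) to show that the projection of the $i$th coordinate vector onto $W_1\oplus W_2$ has norm $O(\delta)$. We do this in two cases.

*Case $i\in S$.* Put $b=2K+\theta+1$, and apply (28) with $I_j=[b,b+1]$ and with $I_j=[b+2,b+3]$. On both resulting sets of indices, $(u_j,g_j)=(z_j-\theta,\lambda)$. Hence $\operatorname{Gram}(u_S,g_S)\succeq cNI$. The projection has norm at most $C(1+|z_i|)/\sqrt N\le C\delta$.

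*Case $i\notin S$ and $x_{0,i}=0$.* Here $u_{S^c}=-x_{0,S^c}$, so $u_i=0$. Apply (28) to the conditions $\operatorname{sgn}(x_{0,j})(x_{0,j}+z_j)\in\pm(\theta/2,\theta)$, with $\operatorname{sgn}0=1$. This gives two sets of at least $cN$ inactive indices with $|g_j|\ge\lambda/2$. On one set $g_ju_j\le0$, and on the other $g_ju_j\ge0$. Consequently $\|g_{S^c}-tu_{S^c}\|\ge c\sqrt N$ for every real $t$. The projection has norm
$$
|g_i|\big/\operatorname{dist}(g_{S^c},\mathbb Ru_{S^c})\le C/\sqrt N .
$$

These cases prove (30) when $x_{0,i}=0$. They also prove it when $|x_{0,i}|>C\sqrt L$, since Proposition 4(i) then forces $i\in S$.

For intermediate values of $x_{0,i}$, compare with the signal whose $i$th entry is set to zero. The derivatives are functions of $(A,y)$. The likelihood ratio between the two laws of $(A,y)$ has second moment at most $\exp(Kx_{0,i}^2)\le e^{CL}$. Apply (30) to the modified signal with a large multiple of $L$, and use the Cauchy–Schwarz inequality. This proves (30) in general.

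The bound (30) holds at each fixed $\lambda'$ near $\lambda$, with uniform constants. Increase $L$ by a constant factor, and apply Fubini's theorem and Markov's inequality. With high probability, the set of $\lambda'$ at which (30) fails for some $i$ has Lebesgue measure at most $1/N$. Integrating (29) on this set and (30) on its complement proves the proposition. ∎

### 3.6 From the local fields to the data-driven statistics

We return to the original matrix, keeping $z$, $Z$ and the solution of (9) from the invertible problem. For $|\lambda'-\lambda|\le c/\sqrt L$, put
$$
h=\delta+\sqrt L\,|\lambda'-\lambda| .
$$
All statements below hold with high probability, simultaneously for these $\lambda'$.

By Proposition 6 and the choice of $\varepsilon$,
$$
\hat x_i(\lambda')+\hat g_i(\lambda')/Q=x_{0,i}+z_i+O(h)\qquad\text{for all }i .
$$
An index is active at $\lambda'$ exactly when the left side exceeds $\lambda'/Q$ in absolute value. Hence (27) and Proposition 4(ii) give $\hat\rho=\rho+O(h)$. The derivative of $\omega'\mapsto\langle s/(\omega'+s)\rangle$ is at most $-c$ near $\omega$. So $\hat\omega$ exists, and
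$$
\hat\omega=\omega+O(h),\qquad \hat Q=Q+O(h).
$$

Typicality, (13), (8) and Proposition 6 give
$$
N^{-1}\|y-A\hat x(\lambda')\|^2=\langle(1-\ell)^2\rangle+v\langle s(1-\ell)^2\rangle+\gamma-1+O(h).
$$
Thus $\hat v=v+O(h)$, and comparison of (6) with (9) gives $\hat\tau=\tau+O(h)$. Since $|\hat g_i|\le\lambda'$,
$$
T_i(\lambda')=\frac{z_i+O(h)}{\tau+O(h)} .
$$
Together with (24), this is (7). The theorem is proved. ∎

## 4 Statistical Consequences

Assumption (3) is in force throughout this section.

### 4.1 Simultaneous confidence intervals

**Corollary 7.** *For every product of intervals $\mathcal R\subset\mathbb R^N$,*
$$
|\mathbb P(T(\lambda)\in\mathcal R)-\mathbb P(Z\in\mathcal R)|\le C(\log N)^{3/2}/\sqrt N .
$$
*In particular, if $(2\Phi(t_\alpha)-1)^N=1-\alpha$, then*
$$
\mathbb P\big(x_{0,i}\in[\hat x^{\rm d}_i-t_\alpha\hat\tau,\ \hat x^{\rm d}_i+t_\alpha\hat\tau]\text{ for all }i\big)=1-\alpha+O\big((\log N)^{3/2}/\sqrt N\big).
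$$

*Proof.* Take $L=\log N$. With probability $1-O(1/N)$, we have $\|T-Z\|_\infty\le\epsilon$, where $\epsilon=C\log N/\sqrt N$. By Nazarov's inequality [21, Lemma A.1], moving all faces of a rectangle by $\epsilon$ changes its standard Gaussian measure by at most $C\epsilon\sqrt{\log N}$. ∎

### 4.2 Hypothesis testing

The two-sided $p$-value for the hypothesis $x_{0,i}=0$ is ${\rm P}_i=2\bar\Phi(|\hat x_i^{\rm d}|/\hat\tau)$. By Corollary 7, the Bonferroni rule has family-wise error at most $\alpha+O((\log N)^{3/2}/\sqrt N)$, whichever hypotheses are true. Individual $p$-values are accurate at much smaller levels.

**Corollary 8.** *For every $i$ and $0\le t\le cN^{1/6}$,*
$$
\Big|\frac{\mathbb P(|T_i(\lambda)|>t)}{2\bar\Phi(t)}-1\Big|\le C(1+t^2)\sqrt{\frac{t^2+\log N}N}.
$$
*Hence, if $x_{0,i}=0$ and $\log(1/\alpha)=o(N^{1/3})$, then $\mathbb P({\rm P}_i<\alpha)=(1+o(1))\,\alpha$.*

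*Proof.* Take $L=t^2+\log N$. By (7), up to an additive error $e^{-L}$, the probability lies between the two values $\mathbb P\big(|Z_i|>t\pm C\delta(1+t)\big)$. The logarithmic derivative of $\bar\Phi$ near $t$ is $O(1+t)$. Moreover, $\delta(1+t^2)\le C$ and $e^{-L}\le C\bar\Phi(t)/N$. The bound follows. ∎

### 4.3 Hyperparameter selection

**Corollary 9.** *(i) Suppose that a data-dependent choice $\hat\lambda$ satisfies $(\log N)^{3/2}|\hat\lambda-\lambda|\to0$ in probability. Then the intervals of Corollary 7, computed at $\hat\lambda$, have simultaneous coverage tending to $1-\alpha$.*

*(ii) With $t_N=\sqrt{2\log N+4\log\log N}$,*
$$
\mathbb P\Big(\sup_{\lambda\in[K^{-1},K]}\ \max_i|T_i(\lambda)|\le t_N\Big)\ge1-\frac C{\sqrt{\log N}} .
$$

*Proof.* Take $L=\log N$. For (i), the theorem shows that $\sqrt{\log N}\,\|T(\hat\lambda)-Z\|_\infty\to0$ in probability. Nazarov's inequality then applies as before.

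For (ii), apply the theorem at each point of a grid with spacing $(\log N)^{-2}$. Within one spacing of a grid point, $\|T(\lambda')-Z\|_\infty\le C/\log N$ with probability $1-O(1/N)$. The total failure probability is at most
$$
C(\log N)^2\Big(N^{-1}+N\bar\Phi(t_N-C/\log N)\Big)\le\frac C{\sqrt{\log N}} .\qquad ∎
$$

Part (ii) covers every selection rule with values in $[K^{-1},K]$, including cross-validation and the width minimization proposed in [1]. For fixed $\alpha$, the intervals widen only by the factor $t_N/t_\alpha=1+O(\log\log N/\log N)$.

## 5 Summary

For rotationally invariant measurements, we proved that the standardized errors of the de-biased LASSO lie within $O(\log N/\sqrt N)$ of independent normal variables, uniformly over the coordinates. This strengthens the single-coordinate prediction of [1] and, for LASSO, the limit theorems of [11]. It justifies simultaneous intervals and very small $p$-values, and it allows the regularization strength to be chosen from the data.

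The proof uses Haar invariance and Gaussian noise, and it treats $\sigma$ as known. It does not cover the subsampled cosine transform tested numerically in [1]. We also have not proved a matching lower bound for the rate.

## Appendix A. Solution of the Self-Consistent Equations

We prove Lemma 1. Recall that all $s_a$ are positive.

As $\omega$ increases from $0$ to $\infty$, $\rho$ decreases strictly from $1$ to $0$. The function $Q=\langle(\omega+s)^{-1}\rangle^{-1}-\omega$ is non-decreasing by the Cauchy–Schwarz inequality. It is also a weighted mean of the $s_a$. For each $\tau$, the first equation in (9) therefore has a unique solution $\omega(\tau)$, and this solution is continuous in $\tau$. We also have
$$
\rho\ge\frac{\langle s\rangle}{\omega+K},\qquad \frac{\omega\langle s\rangle}{\omega+K}\le Q\le K. \tag{A.1}
$$

It remains to solve the second equation in (9) along $\omega(\tau)$. By the Cauchy–Schwarz inequality, $\langle s(\omega+s)^{-2}\rangle\ge\rho^2/K$. Its right side is thus larger than its left side when $\tau^2<1/K$.

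For large $\tau$, Gaussian integration by parts gives $v=(1-\rho)^{-2}\,\mathbb E\operatorname{clip}(X+\tau G)^2-\tau^2$. The equation becomes
$$
\langle\ell^2\rangle\tau^2=\frac{\langle(\ell-\rho)^2\rangle}{(1-\rho)^2}\,\mathbb E\operatorname{clip}(X+\tau G)^2+\frac{\langle\ell(1-\ell)\rangle}\omega .
$$
Since $\rho^2\le\langle\ell^2\rangle\le\rho$, the ratio of its right side to its left side is at most
$$
\frac{\mathbb E\operatorname{clip}(X+\tau G)^2}{\tau^2(1-\rho)}+\frac\theta{\lambda\tau^2}. \tag{A.2}
$$

We claim that (A.2) is less than one for all $\tau\ge C$. Consider any sequence of instances satisfying (3) with $\tau\to\infty$. Then $X/\tau\to0$ in probability.

The ratio $\theta/\tau$ stays bounded. Otherwise $\rho\to0$ along a subsequence, and (A.1) gives first $\omega\to\infty$ and then $\theta\le C$, a contradiction. Pass to a subsequence along which $\theta/\tau\to b<\infty$. The second term of (A.2) tends to zero.

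If $b=0$, then $1-\rho\ge c\theta/\tau$, so the first term also tends to zero. If $b>0$, the first term tends to
$$
\frac{\mathbb E\min\{G^2,b^2\}}{\mathbb P(|G|\le b)} .
$$
This is less than one, because $\mathbb P(|G|\le b)=\mathbb E\big[|G|\min\{|G|,b\}\big]$. The claim follows. The intermediate value theorem now gives a solution with $\tau\in[c,C]$.

Finally, $Q\le K$ gives $\theta\ge c$. Since $\mathbb P(|X|\le2K)\ge1/2$, it follows that $1-\rho\ge c$. If $\omega\ge1$, then (A.1) gives $\theta\le C$. If $\omega\le1$, then $c\le\rho\le\mathbb E|X+\tau G|/\theta$ gives the same bound. Hence $Q\ge c$, $\rho\ge c$ and $\omega=Q(1-\rho)/\rho\asymp1$. The variable whose second moment is $v$ differs from $\tau G$ by a bounded amount, so $v\asymp1$. ∎

## Appendix B. Evaluation of the Averaged Determinant

We prove Lemma 3. Let $e_j$ denote the $j$th elementary symmetric polynomial of a list of numbers, or of the eigenvalues of a matrix. Expressing Haar averages of minors through these polynomials is standard in finite free probability [22]. Here the images of two directions are held fixed.

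**A ratio estimate.** Let $\mu$ be either the list $s$, or a list of $N-2$ numbers with $s_{a+2}\le\mu_a\le s_a$. We claim that
$$
\frac{e_{j+1}(\mu)}{e_j(\mu)}=\omega\Big(1+O\Big(\frac{|j-\rho N|+1}N\Big)\Big)\qquad\text{for }|j-\rho N|\le cN. \tag{B.1}
$$

We use the tilting argument of [24]. For $\omega'>0$, the weights $e_j(\mu)(\omega')^{-j}$ are proportional to the distribution of a sum of independent Bernoulli variables with means $\mu_a/(\omega'+\mu_a)$. Such a distribution is unimodal, and each of its modes is within one of its mean [23]. If $\omega_j$ is the value of $\omega'$ that makes the mean equal to $j$, then
$$
\omega_{j+3}\le e_{j+1}(\mu)/e_j(\mu)\le\omega_{j-2}.
$$
The mean differs from $N\langle s/(\omega'+s)\rangle$ by at most two. That function equals $\rho N$ at $\omega'=\omega$, and its derivative is at most $-cN$ nearby. This proves (B.1).

**The conditional average.** Let $\beta_1,\beta_2\in[0,1]$ be the eigenvalues of $\Gamma$. Let $V_1,V_2$ be the corresponding orthonormal vectors in $V=\operatorname{span}(E_1,E_2)$. By the theory of principal angles, $\mathbb R^S$ has an orthonormal basis
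$$
\sqrt{\beta_1}\,V_1+\sqrt{1-\beta_1}\,w_1,\qquad \sqrt{\beta_2}\,V_2+\sqrt{1-\beta_2}\,w_2,\qquad w_3,\dots,w_k,
$$
where $w_1,\dots,w_k$ are orthonormal in $V^\perp$. Given $Y$, the vectors $Fw_1,\dots,Fw_k$ form a uniformly random orthonormal frame in $Y^\perp$.

The determinant $\det J_{SS}$ is the quadratic form of the exterior power $\bigwedge^kJ$, evaluated at the wedge product of this basis. Expand that product into four terms. The cross terms have mean zero, because the sign of $Fw_1$ or of $Fw_2$ can be changed without changing the law.

For a subspace $\mathcal U\subset\operatorname{span}Y$, let $h_j(\mathcal U)$ be the mean determinant of the compression of $D^2$ to the sum of $\mathcal U$ and a uniformly random $j$-dimensional subspace of $Y^\perp$. Then $\mathcal D_k=\mathbb E_{\rm Haar}[\det J_{SS}\mid Y]$ is given by
$$
\begin{aligned}
\mathcal D_k={}&(1-\beta_1)(1-\beta_2)\,h_k(\{0\})+\beta_1\beta_2\,h_{k-2}(\operatorname{span}Y)\\
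&+\beta_1(1-\beta_2)\,h_{k-1}(\mathbb RFV_1)+\beta_2(1-\beta_1)\,h_{k-1}(\mathbb RFV_2).
\end{aligned} \tag{B.2}
$$
This depends only on $k$, $\Gamma$ and $Y$, and its four weights sum to one.

Let $B_{\mathcal U}$ be the Schur complement of the block $\mathcal U$ in the compression of $D^2$ to $\mathcal U\oplus Y^\perp$. The principal minors of order $j$ of a matrix sum to $e_j$. Hence
$$
h_j(\mathcal U)=\det(D^2|_{\mathcal U})\;e_j(B_{\mathcal U})\Big/\binom{N-2}j. \tag{B.3}
$$

We have $B_{\operatorname{span}Y}\preceq B_{\mathcal U}\preceq B_{\{0\}}$. The right side is a compression of $D^2$, and the inverse of the left side is a compression of $D^{-2}$. By Cauchy interlacing, the eigenvalues of every $B_{\mathcal U}$ satisfy $s_{a+2}\le\mu_a\le s_a$.

**Dependence on $k$.** Apply (B.1) to each term of (B.2), using (B.3) and $Q=\omega\rho/(1-\rho)$. At fixed $\Gamma$ and $Y$,
$$
\frac{\mathcal D_{k+1}}{\mathcal D_k}=Q\Big(1+O\Big(\frac{|k-\rho N|+1}N\Big)\Big). \tag{B.4}
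$$

**Dependence on $\Gamma$.** Put $s'=(s_3,\dots,s_N)$. Interlacing and (B.1) give
$$
e_j(s')\le e_j(B_{\mathcal U})\le e_j(s)=e_j(s')+(s_1+s_2)e_{j-1}(s')+s_1s_2e_{j-2}(s')\le Ce_j(s').
$$
By hypothesis, $\det(D^2|_{\mathcal U})\asymp1$. All four values of $h$ in (B.2) are therefore comparable to $e_k(s)/\binom Nk$, and so
$$
\mathcal D_k\asymp e_k(s)\Big/\binom Nk. \tag{B.5}
$$

For a unit vector $b\in\mathbb R^2$, the wedge-product representation shows that $h_{k-1}(\mathbb R(b_1Y_1+b_2Y_2))$ is a quadratic form $b^\top Hb$. Thus (B.2) can be written as
$$
\mathcal D_k=\det(I-\Gamma)\,h_k(\{0\})+\operatorname{tr}\big[(\Gamma-(\det\Gamma)I)H\big]+(\det\Gamma)\,h_{k-2}(\operatorname{span}Y).
$$
This is a polynomial in the entries of $\Gamma$ with coefficients $O\big(e_k(s)/\binom Nk\big)$. By (B.5), $\log\mathcal D_k$ is $C$-Lipschitz on $0\preceq\Gamma\preceq I$. Since $\Delta_k$ is proportional to $Q^{-k}\mathcal D_k$, this and (B.4) prove the inequality in Lemma 3.

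**The lower bound.** Let
$$
\pi_k=\frac{e_k(s)\,\omega^{N-k}}{\prod_a(\omega+s_a)} .
$$
This is the distribution of a sum of independent Bernoulli variables with means $\ell_a$. By (18) and (B.5),
$$
\Delta_k\asymp\frac{\pi_k}{\binom Nk\rho^k(1-\rho)^{N-k}}\ge\pi_k .
$$
By Chebyshev's inequality, $\pi$ has mass at least $3/4$ on $|k-\rho N|\le\sqrt N$. By (B.1), $\pi_{k+1}/\pi_k=1+O(N^{-1/2})$ for $k=\rho N+O(\sqrt N)$. Hence $\pi_k\ge c/\sqrt N$ throughout that range. ∎

## References

[1] T. Takahashi and Y. Kabashima, A statistical mechanics approach to de-biasing and uncertainty estimation in LASSO for random measurements, arXiv:1803.09927.

[2] R. Tibshirani, Regression shrinkage and selection via the lasso, *J. R. Stat. Soc. B* **58** (1996).

[3] C.-H. Zhang and S. S. Zhang, Confidence intervals for low dimensional parameters in high dimensional linear models, *J. R. Stat. Soc. B* **76** (2014).

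[4] S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure, On asymptotically optimal confidence regions and tests for high-dimensional models, *Ann. Statist.* **42** (2014).

[5] X. Zhang and G. Cheng, Simultaneous inference for high-dimensional linear models, *J. Amer. Statist. Assoc.* **112** (2017).

[6] M. Bayati and A. Montanari, The LASSO risk for Gaussian matrices, *IEEE Trans. Inf. Theory* **58** (2012).

[7] L. Miolane and A. Montanari, The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning, *Ann. Statist.* **49** (2021).

[8] M. Celentano, A. Montanari and Y. Wei, The Lasso with general Gaussian designs with applications to hypothesis testing, *Ann. Statist.* **51** (2023).

[9] P. C. Bellec and C.-H. Zhang, Debiasing convex regularized estimators and interval estimation in linear models, *Ann. Statist.* **51** (2023).

[10] C. Gerbelot, A. Abbara and F. Krzakala, Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices, *Proc. COLT* (2020).

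[11] Y. Li and P. Sur, Spectrum-aware debiasing: a modern inference framework with applications to principal components regression, arXiv:2309.07810.

[12] R. Dudeja, S. Sen and Y. M. Lu, Spectral universality of regularized linear regression with nearly deterministic sensing matrices, arXiv:2208.02753.

[13] R. J. Tibshirani, The lasso problem and uniqueness, *Electron. J. Stat.* **7** (2013).

[14] Q. Zhou, Monte Carlo simulation for Lasso-type problems by estimator augmentation, *J. Amer. Statist. Assoc.* **109** (2014).

[15] S. Rangan, P. Schniter and A. K. Fletcher, Vector approximate message passing, *IEEE Trans. Inf. Theory* **65** (2019).

[16] N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness, *SIAM Rev.* **53** (2011).

[17] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press (2019).

[18] P. C. Bellec and C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Ann. Statist.* **49** (2021).

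[19] A. M. Frieze, On the independence number of random graphs, *Discrete Math.* **81** (1990).

[20] M. Rosenblatt, Remarks on a multivariate transformation, *Ann. Math. Statist.* **23** (1952).

[21] V. Chernozhukov, D. Chetverikov and K. Kato, Central limit theorems and bootstrap in high dimensions, *Ann. Probab.* **45** (2017).

[22] A. W. Marcus, D. A. Spielman and N. Srivastava, Finite free convolutions of polynomials, *Probab. Theory Relat. Fields* **182** (2022).

[23] J. N. Darroch, On the distribution of the number of successes in independent trials, *Ann. Math. Statist.* **35** (1964).

[24] J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros, *J. Combin. Theory A* **77** (1997).
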